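\documentclass[a4paper, reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\stb}{\mathcal{I}}
\newcommand{\sub}[2]{\mathrm{Sub}(#1, #2)}

\newenvironment{optprob}
{\arraycolsep=0pt\begin{array}{r@{\ }l@{\quad}l}}
{\end{array}}

\title{A short proof of the convergence of the $k$-point bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{52C17, 90C22}


\begin{document}

\begin{abstract}
  We give an elementary proof of the theorem of Bekker and
  Oliveira~\cite{BekkerO2023} that the $k$-point bound for a compact topological
  packing graph~$G$ is at least as strong as the copositive hierarchy and
  reaches the independence number~$\alpha(G)$.  The proof also lowers the level
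  needed from~$\alpha(G) + 2$ to~$\alpha(G) + 1$.
\end{abstract}

\maketitle


\section{Introduction}

De Laat, Machado, Oliveira, and Vallentin~\cite{LaatMOV2022} defined the
\textit{$k$-point bound}, a cheaper alternative to the Lasserre hierarchy for
geometric packing problems, modeled on a construction of Gvozdenović, Laurent,
and Vallentin~\cite{GvozdenovicLV2009} for finite graphs.  It bounds the
independence number~$\alpha(G)$ of a \textit{compact topological packing
graph}~$G$.  This notion, due to de Laat and Vallentin~\cite{LaatV2015}, means
that the vertices form a compact Hausdorff space in which each finite clique
extends to an open clique.

Bekker and Oliveira~\cite{BekkerO2023} proved that the $k$-point bound, in a
version that includes the empty set, is at least as strong as the copositive
hierarchy of Kuryatnikova and Vera~\cite{Kuryatnikova2019}, and deduced that it
equals~$\alpha(G)$ for~$k \geq \alpha(G) + 2$.  Adapting an argument of Bekker,
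Kuryatnikova, Oliveira, and Vera~\cite{BekkerKOV2023}, they transform solutions
of the first hierarchy into solutions of the second.  They then need the
convergence of the second hierarchy, which rests on a Pólya-type theorem for
kernels~\cite{Kuryatnikova2019} and on the copositive formulation of~$\alpha(G)$
by Dobre, Dür, Frerick, and Vallentin~\cite{DobreDFV2016}.  The latest treatment
we know of, in Bekker's thesis~\cite[Chapter~7]{Bekker2026}, also obtains
convergence from this comparison.

This note proves both statements (Theorem~\ref{thm:main}) in the opposite order,
using none of these ingredients.  A rank-one kernel gives a linear inequality
between the masses that a feasible solution puts on the independent sets of
sizes~$j$, $j+1$, and~$j+2$.  Chaining these inequalities shows that the bound is
exact for~$k \geq \alpha(G) + 1$.  The comparison then follows at once, since at
all earlier levels the copositive bound is infinite.  The same chain settles the
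convergence of the $k$-point bound in its original form, without the empty set;
see Appendix~\ref{sec:original}.

Three ideas come from earlier work.  Bekker and
Oliveira~\cite[\S5]{BekkerO2023} already test the semidefinite constraint on
functions that depend only on cardinalities, though with other weights and in
order to compare objective values.  Our induction on the size of a set is in the
spirit of the proof by Lovász and Schrijver~\cite{LovaszS1991} that~$\alpha(G)$
rounds of their operator~$N_+$ suffice for a finite graph; the hierarchy
of~\cite{GvozdenovicLV2009}, which has more semidefinite constraints than the
$k$-point bound, is likewise exact once it involves sets of
size~$\alpha(G) + 1$.  Finally, de Klerk and
Pasechnik~\cite[Theorem~4.2]{KlerkP2002} showed for finite graphs that the early
levels of the copositive hierarchy are infinite.


\section{Preliminaries}

Throughout, $G = (V, E)$ is a compact topological packing graph
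with~$V \neq \emptyset$.  We view~$E$ as a symmetric subset of~$V^2$ disjoint
from the diagonal~$D = \{\, (x, x) : x \in V\,\}$, and we abbreviate~$\alpha(G)$
to~$\alpha$.

\subsection{Functional analysis}

For a space~$X$, the continuous functions~$X \to \R$ form~$C(X)$ and the finite
nonnegative Radon measures form~$M(X)_{\geq 0}$.  We
put~$\langle f, \mu\rangle = \int f\, d\mu$, mark adjoints for this pairing with
an asterisk, and write~$\delta_x$ for the unit mass at~$x$.  A symmetric kernel
is \textit{positive semidefinite} if all its finite principal submatrices are.

\subsection{Spaces of subsets}

The subsets of~$V$ with at most~$k$ elements form a space~$\sub{V}{k}$.  In it
the empty set is an isolated point, and a family of nonempty sets is open when
its preimage under~$(v_1, \ldots, v_k) \mapsto \{v_1, \ldots, v_k\}$ is open
in~$V^k$.  The independent sets in~$\sub{V}{k}$ form the subspace~$\stb_k$, and
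those with exactly~$j$ elements form~$\stb_{=j}$.

The following facts, due to de Laat and Vallentin~\cite{LaatV2015}, are all the
topology that the main theorem requires.  We include the proof.

\begin{lemma}%
  \label{lem:card}
  The number~$\alpha$ is finite, and~$I \mapsto |I|$ is locally constant
  on~$\stb_k$ for every~$k \geq 0$.
\end{lemma}

\begin{proof}
An independent set has at most one vertex in any clique.  Finitely many open
cliques cover~$V$, so~$\alpha$ is finite.

Let~$I = \{x_1, \ldots, x_j\} \in \stb_k$ have~$j \geq 1$ elements and choose
pairwise disjoint open cliques~$U_i \ni x_i$.  Consider the members
of~$\sub{V}{k}$ that lie in~$U_1 \cup \cdots \cup U_j$ and meet every~$U_i$.
This family contains~$I$, and it is open because its preimage in~$V^k$ is a
union of products~$U_{i_1} \times \cdots \times U_{i_k}$.  Each independent set
in it has exactly one vertex in each~$U_i$, and so has~$j$ elements.
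\end{proof}


\section{The \texorpdfstring{$k$}{k}-point bound}

Fix~$k \geq 2$.  Call~$F \in C(\stb_1^2 \times \stb_{k-2})$ \textit{positive}
if~$F(\cdot, \cdot, Q)$ is a positive-semidefinite kernel for
each~$Q \in \stb_{k-2}$.  For~$I \in \stb_k$ put
\[
  (B_k F)(I) = \sum_{Q \in \sub{I}{k-2}}\ \sum_{\substack{S, T \in \sub{I}{1}\\
      Q \cup S \cup T = I}} F(S, T, Q).
\]
The \textit{$k$-point bound} of~\cite[\S3]{BekkerO2023}, with its dual-cone
constraint written out, is
\[
  \begin{optprob}
    \Delta_k(G) = \sup&\nu(\stb_{=1})\\
    &\nu(\{\emptyset\}) = 1,\\
    &\langle B_k F, \nu\rangle \geq 0&\text{for all positive~$F$,}\\
    &\nu \in M(\stb_k)_{\geq 0}.
  \end{optprob}
\]
The function~$B_k F$ is always continuous~\cite[Theorem~3.1]{BekkerO2023}, but
our proof does not rely on this: whenever we integrate it, either~$\nu$ has
finite support or~$(B_k F)(I)$ depends only on~$|I|$.

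If~$I$ is a maximum independent set
and~$\nu = \sum_{R \in \sub{I}{k}} \delta_R$, then
\[
  \langle B_k F, \nu\rangle = \sum_{Q \in \sub{I}{k-2}}\ \sum_{S, T \in
    \sub{I}{1}} F(S, T, Q) \geq 0
\]
for all positive~$F$.  So~$\nu$ is feasible, which gives the familiar inequality
\begin{equation}%
  \label{eq:lower}
  \Delta_k(G) \geq \alpha.
\end{equation}


\section{The copositive hierarchy}

For~$r \geq 0$, let~$\Tcal_r\colon C(V^2) \to C(V^{r+2})$ send a kernel~$F$ to
the average of~$F(v_1, v_2)$ over all permutations of the coordinates
of~$v \in V^{r+2}$.  Its adjoint acts on point masses by
\[
  \Tcal_r^* \delta_v = \frac{1}{(r+2)(r+1)} \sum_{i \neq j} \delta_{(v_i, v_j)}.
\]
Level~$r$ of the copositive hierarchy, in its maximization form, is%
\footnote{Display~(3) of~\cite{BekkerO2023} has a misprint: in our notation, it
  gives the objective as~$\mu(D)$ and the normalization
  as~$\mu(\{\emptyset\}) = 1$, although~$\emptyset$ is not a point of~$V^2$.  We
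  state the problem that is used in the proof in~\cite[\S5]{BekkerO2023}, which
  is the dual of the minimization problem~(2) of that paper.}
\[
  \begin{optprob}
    \xi_r(G) = \sup&\mu(V^2)\\
    &\mu(D) = 1,\\
    &\mu(E) = 0,\\
    &\mu = \Tcal_r^* \beta,\ \beta \in M(V^{r+2})_{\geq 0}.
  \end{optprob}
\]
Any such~$\mu$ is automatically symmetric and nonnegative.  All we need to know
about this problem comes from writing down feasible solutions.

\begin{lemma}%
  \label{lem:xi}
  We have~$\xi_r(G) \geq \alpha$ for all~$r \geq 0$, and~$\xi_r(G) = \infty$
  if~$r + 2 \leq \alpha$.
\end{lemma}

\begin{proof}
Let~$I$ be a maximum independent set.
For~$\beta = \alpha^{-r-1} \sum_{v \in I^{r+2}} \delta_v$ we
get~$\mu = \alpha^{-1} \sum_{x, y \in I} \delta_{(x, y)}$, which is feasible and
has total mass~$\alpha$.

If~$r + 2 \leq \alpha$, take~$u \in I^{r+2}$ with all coordinates equal
and~$v \in I^{r+2}$ with all coordinates distinct.  The probability
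measures~$\Tcal_r^* \delta_u$ and~$\Tcal_r^* \delta_v$ are concentrated on~$D$
and on~$I^2 \setminus D$, respectively.  So for every~$t \geq 0$ the
choice~$\beta = \delta_u + t \delta_v$ is feasible, with value~$1 + t$.
\end{proof}

Here is the theorem of Bekker and Oliveira~\cite[Theorem~4.2]{BekkerO2023},
with~$\alpha(G) + 1$ in place of their~$\alpha(G) + 2$.

\begin{theorem}%
  \label{thm:main}
  Every compact topological packing graph~$G$ satisfies
  $\Delta_k(G) = \alpha(G)$ for~$k \geq \alpha(G) + 1$ and
  $\Delta_{r+2}(G) \leq \xi_r(G)$ for~$r \geq 0$.
\end{theorem}

The level cannot be lowered to~$\alpha(G)$ in general.  For the pentagon, which
has independence number~$2$, the bound~$\Delta_2$ is the theta-prime number,
whose value is well known to be~$\sqrt{5}$.


\section{Convergence of the \texorpdfstring{$k$}{k}-point bound}%
\label{sec:convergence}

Of a feasible solution~$\nu$ of~$\Delta_k(G)$ we use only the numbers
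\[
  m_j = j!\, \nu(\stb_{=j}),\qquad 0 \leq j \leq k.
\]
Note that~$m_0 = 1$ and that~$m_1$ is the objective value.

\begin{lemma}%
  \label{lem:three-term}
  If~$\nu$ is feasible for~$\Delta_k(G)$, if~$0 \leq j \leq k - 2$, and
  if~$c \in \R$, then
  \begin{equation}%
    \label{eq:three-term}
    c^2 m_j + (1 - 2c) m_{j+1} + m_{j+2} \geq 0.
  \end{equation}
\end{lemma}

\begin{proof}
Define~$f\colon \stb_1 \to \R$ by~$f(\emptyset) = c + j$ and~$f(\{x\}) = -1$.
Let~$F(S, T, Q) = f(S) f(T)$ if~$|Q| = j$ and~$F(S, T, Q) = 0$ otherwise.  This
function is continuous by Lemma~\ref{lem:card}, and it is clearly positive.

Fix~$I \in \stb_k$ and one of the~$\binom{|I|}{j}$ sets~$Q \subseteq I$ of
size~$j$.  Since~$\sum_{S \in \sub{Q}{1}} f(S) = c$, the sum of~$f(S) f(T)$ over
all~$S$, $T \in \sub{I}{1}$ with~$Q \cup S \cup T = I$ equals:
\begin{enumerate}
\item[(i)] $c^2$ if~$I = Q$, as~$S$ and~$T$ then range freely over~$\sub{Q}{1}$;

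\item[(ii)] $1 - 2c$ if~$I \setminus Q = \{x\}$, as then either~$S = T = \{x\}$,
  or one of them is~$\{x\}$ and the other ranges over~$\sub{Q}{1}$;

\item[(iii)] $2$ if~$|I \setminus Q| = 2$, as~$S$ and~$T$ are then the two
  singletons in~$I \setminus Q$, in either order;

\item[(iv)] $0$ if~$|I \setminus Q| > 2$, as the sum is then empty.
\end{enumerate}
Summing over~$Q$ and integrating over~$I$ gives
\[
  0 \leq \langle B_k F, \nu\rangle = c^2 \nu(\stb_{=j}) + (1 - 2c)(j+1)
  \nu(\stb_{=j+1}) + (j+1)(j+2) \nu(\stb_{=j+2}).
\]
Multiply by~$j!$ to get~\eqref{eq:three-term}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let~$k \geq \alpha + 1$, let~$\nu$ be feasible for~$\Delta_k(G)$, and put
\[
  d_j = (\alpha - j) m_j - m_{j+1},\qquad 0 \leq j \leq \alpha.
\]
For~$0 \leq j \leq \alpha - 1$ we have~$j \leq k - 2$, and
inequality~\eqref{eq:three-term} with~$c = \alpha - j$ says precisely that
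\begin{equation}%
  \label{eq:step}
  d_{j+1} \leq (\alpha - j) d_j.
\end{equation}
No independent set has~$\alpha + 1$ elements, so~$d_\alpha = -m_{\alpha+1} = 0$.
Therefore
\[
  0 = d_\alpha \leq 1!\, d_{\alpha-1} \leq 2!\, d_{\alpha-2} \leq \cdots \leq
  \alpha!\, d_0 = \alpha!\, \bigl(\alpha - \nu(\stb_{=1})\bigr).
\]
Together with~\eqref{eq:lower}, this proves~$\Delta_k(G) = \alpha$.

Now let~$r \geq 0$ and apply Lemma~\ref{lem:xi}.  If~$r + 2 \geq \alpha + 1$,
then~$\Delta_{r+2}(G) = \alpha \leq \xi_r(G)$.  Otherwise~$\xi_r(G) = \infty$,
and the inequality holds as well.
\end{proof}

The choice of~$c$ is explained by the solution that comes from an independent
set of size~$n$.  There~$m_j = n(n-1) \cdots (n-j+1)$, so
that~$d_j = m_j (\alpha - n)$, and~\eqref{eq:step}
reads~$m_j (\alpha - n)^2 \geq 0$.


\appendix

\section{Convergence without the empty set}%
\label{sec:original}

The argument of Bekker and Oliveira needs the empty
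set~\cite[\S3]{BekkerO2023}, and so does not cover the bound as de Laat,
Machado, Oliveira, and Vallentin~\cite[\S2]{LaatMOV2022} first defined it.  We
show here that ours does.  Nothing in this appendix is used for
Theorem~\ref{thm:main}.

Call~$F \in C(V^2 \times \stb_{k-2})$ positive if every~$F(\cdot, \cdot, Q)$ is a
positive-semidefinite kernel, and for nonempty~$I \in \stb_k$ put
\[
  (B'_k F)(I) = \sum_{Q \in \sub{I}{k-2}}\ \sum_{\substack{x, y \in I\\
      Q \cup \{x, y\} = I}} F(x, y, Q).
\]
The original bound is
\[
  \begin{optprob}
    \Delta'_k(G) = \sup&1 + 2\nu(\stb_{=2})\\
    &\nu(\stb_{=1}) = 1,\\
    &\langle B'_k F, \nu\rangle \geq 0&\text{for all positive~$F$,}\\
    &\nu \in M(\stb_k \setminus \{\emptyset\})_{\geq 0}.
  \end{optprob}
\]

\begin{theorem}
  Every compact topological packing graph~$G$ satisfies
  $\Delta'_k(G) = \alpha(G)$ for~$k \geq \alpha(G) + 1$.
\end{theorem}

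\begin{proof}
Put mass~$1/\alpha$ on each nonempty subset of a maximum independent set.  As in
the proof of~\eqref{eq:lower} this measure is feasible, and its value
is~$\alpha$.

For the upper bound, let~$\nu$ be feasible and define~$m_j$ and~$d_j$
for~$j \geq 1$ as in~\S\ref{sec:convergence}.  The union of the sets~$U^2$ over
all open cliques~$U$ is an open neighborhood of~$D$.  So, as
in~\cite[\S5]{BekkerO2023}, Urysohn's lemma provides~$h \in C(V^2)$ that
equals~$1$ on~$D$ and vanishes on all pairs of distinct nonadjacent vertices.

Fix~$1 \leq j \leq \alpha - 1$.  For~$Q \in \stb_{=j}$ and~$x \in V$ put
\[
  f_Q(x) = -1 + \frac{\alpha}{j} \sum_{z \in Q} h(x, z).
\]
This is jointly continuous in~$x$ and~$Q$, because the cliques~$U_i$ in the
proof of Lemma~\ref{lem:card} can be chosen inside any given neighborhoods of
the points of~$Q$.  Hence we get a positive function by
setting~$F(x, y, Q) = f_Q(x) f_Q(y)$ if~$|Q| = j$ and~$F(x, y, Q) = 0$
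otherwise.

If~$I \supseteq Q$ is independent, then~$f_Q = -1$ on~$I \setminus Q$,
while~$\sum_{x \in Q} f_Q(x) = \alpha - j$.  The count~(i)--(iv) in the proof of
Lemma~\ref{lem:three-term} thus applies with~$c = \alpha - j$ and with the
elements of~$Q$ in place of the members of~$\sub{Q}{1}$, and it
gives~\eqref{eq:step}.  From~$d_\alpha = 0$ we conclude
that~$0 \leq d_1 = \alpha - 1 - 2\nu(\stb_{=2})$, that
is,~$1 + 2\nu(\stb_{=2}) \leq \alpha$.
\end{proof}


\end{document}
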